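# A convex approach to the joint approximate diagonalisation problem: Exact structure and global Lipschitz stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Real symmetric or Hermitian $n\times n$ matrices have a common orthonormal eigenbasis precisely when they commute, so joint approximate diagonalisation amounts to replacing noisy matrices by commuting ones. However, the least-squares replacement is a discontinuous function of the data. This paper shows that a convex program returns exactly commuting matrices once its parameter is at least $16\sqrt n$ times the Frobenius norm of the noise. Given a bound $\delta$ on the noise, iterating the program yields a non-expansive map which restores commutation, splits no multiple joint eigenvalue of the noise-free matrices, and has error $O(n^{3/2}\delta)$. This order is optimal among continuous maps with these two properties. With a parameter at most $n$ times larger, the map also restores any unknown block structure or symmetry group. It follows that the commuting tuples, and in particular the normal matrices, form an equivariant Lipschitz retract with constant $O(n^{3/2})$. No eigenvalue gap is assumed, and the upper bounds do not depend on the number of matrices.

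*Keywords:* Joint eigenvectors; Commuting matrices; Nuclear norm; Lipschitz retraction; Joint block diagonalisation

## 1. Introduction

Let $C=(C_1,\dots,C_p)$ be commuting symmetric $n\times n$ matrices, observed as $A_i=C_i+E_i$. Recovering their joint eigenspaces from $A=(A_1,\dots,A_p)$ is a basic step in blind source separation [1]. The standard method minimises a non-convex off-diagonal cost [2].

Manton [3] asked for a reliable method. It should be exact on noise-free data, indifferent to the order of the matrices, equivariant, locally Lipschitz, and free of local minima. His Karcher mean of eigenbases achieves this when each $A_i$ has distinct eigenvalues and the eigenbases lie in a ball of radius $\pi/8$. He also observed that the diagonaliser is ill-conditioned near multiple eigenvalues and can be ill-defined for large noise.

These objections concern the basis. They leave open whether the *fitted commuting matrices* can depend stably on the data everywhere, and whether convex optimisation can find them. Later guarantees mainly address accuracy. For instance, diagonalising a random combination of the $A_i$ has off-diagonal error $O(n^{3.5}p\,\delta)$ with constant probability, where $\delta$ is the Frobenius norm of the noise [4]; see [5] for bounds in terms of commutators. For a Hermitian pair, a gradient flow carries $A_1+iA_2$ to a normal matrix [6]. That flow preserves eigenvalues, so its limit is not Lipschitz near a Jordan block, by the Hoffman–Wielandt inequality [7]. No Lipschitz retraction onto commuting tuples with a constant polynomial in $n$ appears to have been known.

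This paper answers both questions affirmatively. It constructs non-expansive maps $S_\lambda$ which move each tuple by at most $3n^{3/2}\lambda$ and have the following properties.

- Every matrix $K$ lies within $n\|[A,K]\|/\lambda$ of a matrix commuting exactly with $S_\lambda(A)$ (Theorem 6).
- If $A$ is within $\delta$ of a commuting tuple and $\lambda\ge144\delta$, then $S_\lambda(A)$ commutes and splits none of that tuple's multiple joint eigenvalues (Theorems 8 and 9). No continuous map does this with error of smaller order than $n^{3/2}\delta$ (Theorem 10).
- Letting $\lambda$ depend on $A$ gives a globally Lipschitz retraction onto the commuting tuples (Theorem 9).

Moreover, a single convex program already gives exact commutation if $\lambda\ge16\sqrt n\,\delta$ (Theorem 11).

The penalty used is the nuclear norm of the commutator map, and it has precedents. Maehara and Murota [8] use the small singular values of this map for block diagonalisation. The nuclear norm is the usual convex surrogate for rank [9], and Otto et al. [10] proposed nuclear norms of Lie derivatives for promoting symmetry. On diagonal tuples the program is sum-of-norms clustering [11]. The contribution here is the proof of exact recovery of structure, without gap assumptions.

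Two limitations are noted. The Lipschitz constant $O(n^{3/2})$ uses the distance to the commuting tuples to choose $\lambda$, whereas a choice made by convex optimisation alone gives $O(n^{11/4})$. Also, if multiple eigenvalues may be split, the exponent $3/2$ is not proved optimal. Both points are discussed in Section 4.

## 2. Convex joint approximate diagonalisation

The real and complex cases are treated together. In the latter, "symmetric", "skew" and "orthonormal" mean Hermitian, skew-Hermitian and unitary. A *tuple* consists of $p$ symmetric $n\times n$ matrices, with $n\ge2$. Its $(j,k)$ entry is regarded as a vector of length $p$.

Matrices carry the Frobenius norm, and $\|A\|^2=\sum_i\|A_i\|^2$. The associated real inner product is $\langle\cdot,\cdot\rangle$, and the same symbol is used for the Hilbert–Schmidt product of linear maps. The set of commuting tuples is $\mathcal C$.

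For a linear map $T$, write $|T|=(T^*T)^{1/2}$ and $\|T\|_*=\operatorname{tr}|T|$. On the space of all $n\times n$ matrices $K$, define
$$\operatorname{ad}_A K=[A,K]=(A_iK-KA_i)_{i=1}^p,\qquad \Psi(A)=\|\operatorname{ad}_A\|_*.$$
The kernel of $\operatorname{ad}_A$ contains the projector onto every common invariant subspace. Penalising the seminorm $\Psi$ encourages this kernel to be large. If $A$ is diagonal with entries $a_1,\dots,a_n\in\mathbb R^p$, then $\Psi(A)=\sum_{j,k}|a_j-a_k|$.

**Definition 1.** For $\lambda\ge0$, let
$$\Pi_\lambda(A)=\arg\min_Y\ \tfrac12\|Y-A\|^2+\lambda\Psi(Y),\tag{1}$$
the minimum being over all tuples. Set
$$\lambda_k=2^{-k}\lambda,\qquad Y_0=A,\qquad Y_{k+1}=\Pi_{\lambda_k}(Y_k),\qquad S_\lambda(A)=\lim_k Y_k.\tag{2}$$
When $S_\lambda(A)$ commutes, any of its joint eigenbases is a *convex joint approximate diagonaliser* of $A$.

The cost in (1) is strongly convex, so its minimiser is unique. The limit in (2) exists by Lemma 3 below. No commutation constraint is imposed.

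### 2.1. Multiple eigenvalues and block structure

Diagonal form, multiple eigenvalues and block diagonal form can all be expressed as invariance under a group.

**Definition 2.** Let $\mathcal G$ be a closed group of orthonormal matrices, with Haar probability measure $dU$. A tuple is *$\mathcal G$-invariant* if it commutes with every $U\in\mathcal G$. The closed set of tuples invariant under some orthonormal conjugate $X\mathcal GX^*$ is denoted $\mathcal C_{\mathcal G}$. The group has *weight* $m\ge1$ if
$$\int|\operatorname{tr}U^*K|^2\,dU\le m\|K\|^2\quad\text{whenever }\operatorname{tr}K=0 .$$

Conjugation preserves weight, and every group has weight $n$ by the Cauchy–Schwarz inequality. Three cases are of particular interest.

1. The diagonal sign matrices have weight $1$, and $\mathcal C_{\mathcal G}=\mathcal C$.
2. Let a commuting tuple have joint eigenspaces $V_j$, and let $\mathcal G$ consist of all orthonormal matrices preserving each $V_j$. The invariant tuples are those acting as scalars on each $V_j$. The integral equals $\sum_j\|K_j\|^2/\dim V_j$, where $K_j$ is the compression of $K$ to $V_j$, so the weight is again $1$.
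3. The matrices acting as $\pm I$ on each summand of an orthogonal decomposition have weight equal to the largest dimension of a summand. Here $\mathcal C_{\mathcal G}$ is the set of jointly block diagonalisable tuples with these block sizes.

The map $S_\lambda$ does not use $\mathcal G$, so the structure need not be known in advance.

## 3. Theoretical results

The following are global forms of requirements R1–R4 of [3], stated for a map $R$ from tuples to tuples.

- **G1.** $R(A)\in\mathcal C$ for all $A$, and $R(A)=A$ for $A\in\mathcal C$.
- **G2.** Permuting the $A_i$ permutes the components of $R(A)$ in the same way.
- **G3.** $R(UAU^*)=UR(A)U^*$ for orthonormal $U$.
- **G4.** $R$ is Lipschitz on the whole space.

They imply R1–R4 for the joint eigenbasis of $R(A)$, up to the usual ambiguity in choosing an eigenbasis. For R4, recall that the eigenvectors of a matrix with distinct eigenvalues are locally Lipschitz.

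**Lemma 3.** *The limit in (2) exists. The maps $\Pi_\lambda$ and $S_\lambda$ commute with orthonormal conjugation and with real orthogonal recombination of the $A_i$. Moreover,*
$$\|S_\lambda(A)-S_{\lambda'}(A')\|\le\|A-A'\|+2\sqrt2\,n^{3/2}|\lambda-\lambda'|.\tag{3}$$
*In particular, $\|S_\lambda(A)-A\|\le2\sqrt2\,n^{3/2}\lambda$.*

**Proof.** The map $\operatorname{ad}_A$ has rank at most $n^2$ and Hilbert–Schmidt norm at most $\sqrt{2n}\|A\|$. Hence $\Psi$ is Lipschitz with constant $\ell=\sqrt2\,n^{3/2}$.

As for any proximal map [12], $Y=\Pi_\lambda(A)$ if and only if
$$\langle A-Y,Z-Y\rangle\le\lambda\bigl(\Psi(Z)-\Psi(Y)\bigr)\quad\text{for all tuples }Z,\tag{4}$$
and $\Pi_\lambda$ is non-expansive. By (4), $A=Y+\lambda G$ for a subgradient $G$ of $\Psi$ at $Y$, and then $Y=\Pi_{\lambda'}(Y+\lambda'G)$. Since $\|G\|\le\ell$,
$$\|\Pi_\lambda(A)-\Pi_{\lambda'}(A')\|\le\|A-A'\|+\ell|\lambda-\lambda'|.$$
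Taking $\lambda'=0$ gives $\|Y_{k+1}-Y_k\|\le\ell\lambda_k$, so the limit exists. Summing over the stages gives (3). Equivariance follows from the invariance of $\Psi$ and the uniqueness of the minimiser. □

**Lemma 4.** *If $P$ is an orthogonal projector on the domain of a linear map $T$, then*
$$\|T(I-P)\|_*\le\|T\|_*-\tfrac12\operatorname{tr}(P|T|).$$

**Proof.** The left side is the nuclear norm of the product of $|T|^{1/2}$ and $|T|^{1/2}(I-P)$. It is therefore at most half the sum of their squared Hilbert–Schmidt norms, namely $\frac12\operatorname{tr}|T|+\frac12\operatorname{tr}((I-P)|T|)$. □

### 3.1. Approximate symmetries become exact

The next lemma bounds a quantity of first order in $\operatorname{ad}_Y$ by one of second order in $\operatorname{ad}_A$. This gain drives the iteration.

**Lemma 5.** *If $\lambda>0$ and $Y=\Pi_\lambda(A)$, then for every matrix $K$,*
$$\langle K,|\operatorname{ad}_Y|K\rangle\le\frac{n}{8\lambda}\|[A,K]\|^2.\tag{5}$$

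**Proof.** It suffices to work over $\mathbb C$. Indeed, for real $A$ the minimiser over Hermitian tuples is real, by uniqueness.

Write $q(K)$ for the left side of (5). The map $\operatorname{ad}_Y^*\operatorname{ad}_Y:K\mapsto\sum_i[Y_i,[Y_i,K]]$ commutes with $K\mapsto K^*$, hence so does its square root. Thus $q(K^*)=q(K)$. Also, both sides of (5) are additive over the Hermitian and skew-Hermitian parts of $K$, so $K$ may be assumed Hermitian.

For unitary $U$, consider the maps
$$T_1M=U[Y,U^*M],\qquad T_2M=[Y,MU]U^*.$$
Each has nuclear norm $\Psi(Y)$. Their sum is $\operatorname{ad}_{Y+UYU^*}$, which annihilates the identity matrix. If $P$ projects onto the multiples of the identity, then $\operatorname{tr}(P|T_1|)=q(U^*)/n$ and $\operatorname{tr}(P|T_2|)=q(U)/n$. Lemma 4 gives
$$\Psi(Y+UYU^*)=\|(T_1+T_2)(I-P)\|_*\le2\Psi(Y)-q(U)/n .$$
Taking $Z=\frac12(Y+UYU^*)$ in (4) yields $\langle A-Y,Y-UYU^*\rangle\ge\lambda q(U)/n$. Adding the same inequality for $U^*$ gives
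$$\frac{2\lambda}{n}q(U)\le\langle[A,U]-[Y,U],[Y,U]\rangle\le\tfrac14\|[A,U]\|^2 .$$
Put $U=e^{itK}$, note that $q(U)=q(U-I)$, divide by $t^2$ and let $t\to0$. □

**Theorem 6.** *Let $A$ be any tuple and $\lambda>0$. For every matrix $K$ there is a matrix $K'$ with*
$$[S_\lambda(A),K']=0,\qquad\|K-K'\|\le\frac n\lambda\|[A,K]\| .$$

**Proof.** Let $Y_k$ be the iterates (2). Put $K_0=K$, and let $K_{k+1}$ be the projection of $K_k$ onto the spectral subspace on which $|\operatorname{ad}_{Y_{k+1}}|\le\lambda_k/(2n)$. Write $c_k=\|[Y_k,K_k]\|$. By Lemma 5,
$$c_{k+1}^2\le\frac{\lambda_k}{2n}\cdot\frac{nc_k^2}{8\lambda_k},\qquad
\|K_k-K_{k+1}\|^2\le\frac{2n}{\lambda_k}\cdot\frac{nc_k^2}{8\lambda_k}.$$
Hence $c_k\le4^{-k}c_0$ and $\|K_k-K_{k+1}\|\le2^{-k-1}nc_0/\lambda$. The limit of the $K_k$ is the required $K'$. □

To restore a whole group, its elements must be corrected by a single rotation. The rotation is found by averaging over the group, a familiar device in the study of approximate representations [13].

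**Lemma 7.** *Let $\mathcal G$ have weight $m$, and let $\delta$ be the distance from $A$ to the $\mathcal G$-invariant tuples. Suppose $\lambda>0$ and $\varepsilon=(m\delta/\lambda)^{1/2}\le\frac12$. Then there is a skew $\Theta$ with $\|\Theta\|\le\varepsilon/2$ such that $\Pi_\lambda(A)$ is within $3\varepsilon\delta$ of a tuple invariant under $e^{-\Theta}\mathcal Ge^{\Theta}$.*

**Proof.** Averaging over conjugation by $\mathcal G$ is the orthogonal projection onto the invariant tuples. Write $A=\bar A+E$ and $Y=\Pi_\lambda(A)=\bar Y+Z$, where bars denote averages. Then $\|E\|=\delta$.

Let $P$ project onto the linear span of $\mathcal G$. The map $\operatorname{ad}_{\bar Y}$ vanishes on this span, and it is the average of the maps $K\mapsto U[Y,U^*KU]U^*$. Conjugation by $U\in\mathcal G$ commutes with $P$, so Lemma 4 gives
$$\Psi(\bar Y)\le\|\operatorname{ad}_Y(I-P)\|_*\le\Psi(Y)-\tfrac12\operatorname{tr}(P|\operatorname{ad}_Y|).$$
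Testing (4) at $\bar Y$ now gives
$$0\le\tfrac\lambda2\operatorname{tr}(P|\operatorname{ad}_Y|)\le\langle E-Z,Z\rangle\le\delta^2/4 .$$
In particular $\|Z\|\le\delta$, which settles the case $\delta=0$. Assume $\delta>0$.

The traceless part of a random $U\in\mathcal G$ lies in the range of $P$, and its second moment operator is at most $mP$ by Definition 2. Since $|\operatorname{ad}_Y|$ annihilates the identity,
$$\int\langle U,|\operatorname{ad}_Y|U\rangle\,dU\le\frac{m\delta^2}{2\lambda}=\frac{\varepsilon^2\delta}2 .$$
Let $K_U$ be the projection of $U$ onto the spectral subspace on which $|\operatorname{ad}_Y|>2\delta$. Then
$$\int\|K_U\|^2dU\le\varepsilon^2/4,\qquad\int\|[Y,U-K_U]\|^2dU\le\varepsilon^2\delta^2 .$$
Because $[\bar Y,U]=0$,
$$[Z,U]=[\bar Y,K_U]+N_U,\qquad N_U=[Y,U-K_U]+[Z,K_U].$$
The preceding bounds, with $\|[Z,K_U]\|\le2\delta\|K_U\|$, give $\int\|N_U\|\,dU\le2\varepsilon\delta$.

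Multiply the identity on the right by $U^*$ and integrate. As $Z$ has average zero, the matrix $M=\int K_UU^*dU$ satisfies
$$\|Z-[\bar Y,M]\|\le2\varepsilon\delta,\qquad\|M\|\le\varepsilon/2 .$$
Taking symmetric parts shows that the same bounds hold with $M$ replaced by $\Theta=\frac12(M-M^*)$. In particular $\|[\bar Y,\Theta]\|\le2\delta$.

Conjugation preserves the norm, so Taylor's theorem gives, for any tuple $B$ and skew $\Theta$,
$$\|e^{-\Theta}Be^{\Theta}-B-[B,\Theta]\|\le\tfrac12\|[[B,\Theta],\Theta]\|\le\|\Theta\|\,\|[B,\Theta]\|.\tag{6}$$
Therefore $\|Y-e^{-\Theta}\bar Ye^{\Theta}\|\le2\varepsilon\delta+\varepsilon\delta$. □

**Theorem 8.** *Let $\mathcal G$ have weight $m$, let $A$ be within $\delta>0$ of a $\mathcal G$-invariant tuple, and let $\lambda\ge144m\delta$. Then $S_\lambda(A)$ is invariant under $X\mathcal GX^*$ for some orthonormal $X$ with $\|X-I\|\le2(m\delta/\lambda)^{1/2}$.*

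**Proof.** Put $X_0=I$. Given $X_k$, let $\delta_k$ be the distance from $Y_k$ to the tuples invariant under $X_k\mathcal GX_k^*$, and put $\varepsilon_k=(m\delta_k/\lambda_k)^{1/2}$. While $\varepsilon_k\le\frac12$, Lemma 7 supplies $X_{k+1}=e^{-\Theta_k}X_k$ with $\delta_{k+1}\le3\varepsilon_k\delta_k$. It follows that $(6\varepsilon_{k+1})^2\le(6\varepsilon_k)^3$. Since $6\varepsilon_0\le\frac12$, induction gives
$$6\varepsilon_k\le2^{-(3/2)^k},\qquad\varepsilon_{k+1}\le\varepsilon_k/\sqrt2 .\tag{7}$$
Thus $\sum_k\|X_{k+1}-X_k\|\le\sum_k\varepsilon_k/2\le2\varepsilon_0$, and $X_k$ converges to some $X$. For $U\in\mathcal G$, $\|[Y_k,X_kUX_k^*]\|\le2\delta_k\to0$. □

### 3.2. Stable joint diagonalisation and its optimality

**Theorem 9.**

*(a) Let $C\in\mathcal C$, $\|A-C\|\le\delta$ and $Y=S_{144\delta}(A)$. Then $Y$ commutes and $\|Y-A\|\le408\,n^{3/2}\delta$. Some orthonormal $X$ with $\|X-I\|\le\frac16$ maps each joint eigenspace of $C$ into a joint eigenspace of $Y$.*

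*(b) In this situation, let $Q$ project onto a joint eigenspace of $Y$ whose joint eigenvalue is at distance at least $\gamma>0$ from the others. In any joint eigenbasis of $C$, the off-diagonal part of $Q$ has norm at most $\delta/\gamma$.*

*(c) If $\mathcal G$ has weight $m$, then*
$$R(A)=S_{\lambda(A)}(A),\qquad\lambda(A)=144\,m\operatorname{dist}(A,\mathcal C_{\mathcal G}),$$
*is a retraction onto $\mathcal C_{\mathcal G}$ which satisfies G2 and G3 and has Lipschitz constant at most $410\,m\,n^{3/2}$. In particular, G1–G4 can be met with constant $410\,n^{3/2}$.*

**Proof.** For (a), apply Lemma 3 and Theorem 8 to the second group in Section 2.1. The case $\delta=0$ is trivial.

For (b), work in a joint eigenbasis of $C$. Equivariance under diagonal sign matrices shows that $S_{144\delta}(C)$ is diagonal. By (3), the off-diagonal part of $Y$ has norm at most $\delta$. Next, $\|[Q,K]\|\le\|[Y,K]\|/\gamma$ for every $K$, as is seen in an eigenbasis of $Y$. Square this and sum over the diagonal matrix units $K=e_{jj}$. The claim follows because $\sum_j\|[B,e_{jj}]\|^2$ is twice the squared off-diagonal norm of $B$.

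For (c), Theorem 8 shows that $R$ takes values in $\mathcal C_{\mathcal G}$, and $R$ fixes this set because $S_0$ is the identity. The distance function is invariant and $1$-Lipschitz, so Lemma 3 gives the rest. □

With $p=2$ in the complex case, part (c) applied to $A_1+iA_2$ is a unitarily equivariant Lipschitz retraction onto the normal matrices. Part (b) shows that the eigenspaces which are resolved obey an error bound free of $n$. The factor $n^{3/2}$ in part (a) is unavoidable, as the next result shows.

**Theorem 10.** *Let $p\ge1$ and $\delta>0$. Let $\mathcal M$ be the set of commuting tuples with a multiple joint eigenvalue. If $T$ maps the closed $\delta$-neighbourhood of $\mathcal M$ continuously into $\mathcal M$, then*
$$\sup_A\|T(A)-A\|\ge\delta\sqrt{(n^3-n)/6}.$$
*Consequently, the least Lipschitz constant of a retraction onto $\mathcal M$ is of order $n^{3/2}$.*

**Proof.** Assume the supremum is finite. Put $h=\sqrt2\,\delta$ and $\Gamma_c=\{g\in\mathbb R^{n-1}:\min_jg_j=c\}$. For $g\in\Gamma_h$, let $A(g)$ have first component $\operatorname{diag}(0,g_1,g_1+g_2,\dots)$ and all other components zero. Merging two eigenvalues at distance $h$ shows that $A(g)$ is within $\delta$ of $\mathcal M$.

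Let $f(g)$ list the gaps between the ordered eigenvalues of the first component of $T(A(g))$. Then $f:\Gamma_h\to\Gamma_0$ is continuous, and $f(g)-g$ is bounded by Weyl's inequality.

Projection along $(1,\dots,1)$ is a homeomorphism from each $\Gamma_c$ onto the same space $\mathbb R^{n-2}$. Thus $f$ induces a continuous map of $\mathbb R^{n-2}$ at bounded distance from the identity. Such a map is onto, by Brouwer's theorem, so $f(g)=0$ for some $g$.

For this $g$, the first component of the output is a multiple of $I$. The squared distance from the first component of $A(g)$ to any such multiple is at least
$$\frac1n\sum_{j<k}h^2(k-j)^2=\frac{h^2(n^3-n)}{12}.$$
This proves the inequality.

An $L$-Lipschitz retraction moves the $\delta$-neighbourhood by at most $(L+1)\delta$, so $L+1\ge\sqrt{(n^3-n)/6}$. The matching upper bound is Theorem 9(c), applied to the second group in Section 2.1 with dimensions $2,1,\dots,1$. □

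### 3.3. A single convex program suffices

For commutation alone, no limit is needed.

**Theorem 11.** *If $\lambda\ge16\sqrt n\,\operatorname{dist}(A,\mathcal C)$, then $\Pi_\lambda(A)$ commutes.*

**Proof.** Assume $\lambda>0$. Choose the basis so that $A=D+E$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ and $\|E\|=\delta=\operatorname{dist}(A,\mathcal C)$. The plan is to rotate this basis until a diagonal tuple satisfies (4).

*Step 1: admissible rotations.* Let $\mathcal K$ be the compact convex set of skew $\Theta$ with
$$\|\Theta\|\le2\delta/\lambda,\qquad\|[D,\Theta]\|\le8\sqrt n\,\delta .$$
For $\Theta\in\mathcal K$, (6) gives
$$e^{-\Theta}Ae^{\Theta}=D+[D,\Theta]+N,\qquad\|N\|\le\delta+16\sqrt n\,\delta^2/\lambda\le2\delta .$$
This tuple has diagonal entries $a_j=d_j+N_{jj}$. Its off-diagonal part $F$ satisfies
$$F_{jk}=(d_j-d_k)\Theta_{jk}+N_{jk}\quad(j\ne k),\qquad\|F\|\le10\sqrt n\,\delta\le\lambda .\tag{8}$$

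*Step 2: smoothed clustering of the diagonal.* Fix $\tau>0$, and let $\mu_1,\dots,\mu_n\in\mathbb R^p$ minimise
$$\tfrac12\sum_j|\mu_j-a_j|^2+\lambda\sum_{j,k}\bigl(|\mu_j-\mu_k|^2+\tau^2\bigr)^{1/2}.$$
They depend continuously on $\Theta$ and satisfy
$$a_j=\mu_j+2\lambda\sum_ls_{jl},\tag{9}$$
where $s_{jl}=(\mu_j-\mu_l)/(|\mu_j-\mu_l|^2+\tau^2)^{1/2}$.

Suppose $|s_{jk}|\ge\frac12$ and put $u=s_{jk}/|s_{jk}|$. It is claimed that
$$(d_j-d_k)\cdot u\ge\lambda,\qquad|d_j-d_k|\le4\sqrt n\,(d_j-d_k)\cdot u .\tag{10}$$
For non-zero vectors $x,y$ with directions $\hat x,\hat y$,
$$(\hat x-\hat y)\cdot(x-y)=\tfrac12(|x|+|y|)\,|\hat x-\hat y|^2\ge\tfrac12|x-y|\,|\hat x-\hat y|^2 .$$
Take $x=(\mu_j-\mu_l,\tau)$ and $y=(\mu_k-\mu_l,\tau)$. This shows that $g_l=s_{jl}-s_{kl}$ satisfies $|g_l|^2\le2\,g_l\cdot u$.

Put $g=\sum_lg_l$. Since $g_j=g_k=s_{jk}$, it follows that $g\cdot u\ge1$. Hence
$$|g|^2\le n\sum_l|g_l|^2\le2n\,g\cdot u\le2n(g\cdot u)^2 .$$
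By (9), $a_j-a_k=|\mu_j-\mu_k|u+2\lambda g$. Therefore $b=(a_j-a_k)\cdot u$ satisfies $b\ge2\lambda$ and $|a_j-a_k|\le\sqrt{2n}\,b$. Finally, $d_j-d_k$ differs from $a_j-a_k$ by at most $3\delta\le b/2$. This gives (10), because $2\sqrt{2n}+1\le4\sqrt n$.

*Step 3: a fixed point.* Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1/\sqrt2,1]$. Define
$$\Theta'_{jk}=-\chi(|s_{jk}|)\,\frac{N_{jk}\cdot s_{jk}}{(d_j-d_k)\cdot s_{jk}},$$
with value zero when $|s_{jk}|<\frac12$. The matrix $\Theta'$ is skew and continuous in $\Theta$. By (10), $\|\Theta'\|\le\|N\|/\lambda$ and $\|[D,\Theta']\|\le4\sqrt n\|N\|$, so $\Theta'\in\mathcal K$. Brouwer's theorem gives a fixed point. There, by (8), $F_{jk}\cdot s_{jk}=0$ whenever $|s_{jk}|\ge1/\sqrt2$.

Let $\tau\to0$ along a sequence on which these bounded quantities converge, and replace $A$ by $e^{-\Theta}Ae^{\Theta}$ for the limiting $\Theta$. Then (9) and $\|F\|\le\lambda$ still hold. In addition, $s_{kj}=-s_{jk}$, $|s_{jk}|\le1$, and
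$$s_{jk}\cdot(\mu_j-\mu_k)=|\mu_j-\mu_k|,\qquad F_{jk}\cdot s_{jk}=0\ \text{ if }|s_{jk}|>1/\sqrt2 .\tag{11}$$

*Step 4: the certificate.* Put $Y=\operatorname{diag}(\mu_1,\dots,\mu_n)$, and define a linear map $W$ by
$$(WK)_{jk}=s_{jk}K_{jk}+F_{jk}\frac{K_{kk}-K_{jj}}{2\lambda}.$$
The diagonal of $WK$ vanishes. For $j\ne k$, by (11), either the two terms are orthogonal or $|s_{jk}|^2\le\frac12$. In both cases,
$$|(WK)_{jk}|^2\le|K_{jk}|^2+\frac{|F_{jk}|^2|K_{kk}-K_{jj}|^2}{2\lambda^2}\le|K_{jk}|^2+\frac{|F_{jk}|^2}{\lambda^2}\sum_l|K_{ll}|^2 .$$
Since $\|F\|\le\lambda$, summation shows that $W$ is a contraction. Hence $\langle W,\operatorname{ad}_Z\rangle\le\Psi(Z)$ for every tuple $Z$.

Evaluating this inner product on matrix units and using (9) gives
$$\lambda\langle W,\operatorname{ad}_Z\rangle=\lambda\sum_{j,k}s_{jk}\cdot(Z_{jj}-Z_{kk})+\langle F,Z\rangle=\langle A-Y,Z\rangle .$$
Thus $\langle A-Y,Z\rangle\le\lambda\Psi(Z)$, with equality at $Z=Y$ by (11). This proves (4), so $\Pi_\lambda(A)$ is the diagonal tuple $Y$. □

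## 4. The algorithm, an example, and a discussion

Given $A$ and a bound $\delta>0$ on the noise, set $Y:=A$ and $\lambda:=144\delta$. Let $k\ge0$ be the least integer with $36\cdot4^{(3/2)^k}\ge16\sqrt n$.

1. Repeat $k+1$ times: set $Y:=\Pi_\lambda(Y)$, then $\lambda:=\lambda/2$.
2. Return $Y$ and a joint eigenbasis of $Y$.

By (7) and Theorem 11, the returned tuple commutes. The number of programs is $O(\log\log n)$, and three suffice for $n\le2500$. By equivariance, any further iterations leave $Y$ diagonal in the same basis. They only adjust the eigenvalues, and in the limit give the multiplicities of Theorem 9(a).

Each program has polynomial size and is representable as a semidefinite program [9]. It can be solved to prescribed accuracy in polynomial time, and the later, non-expansive stages do not amplify the error. Exact commutation refers to the exact minimisers.

If no noise bound is available, one can be found by convex optimisation. Put $\eta(A)=(\sum_{i,j}\|[A_i,A_j]\|^2)^{1/2}$ and
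$$\omega(A)^2=\min_Y\ \|A-Y\|^2+\tfrac14\eta(Y).\tag{12}$$

**Proposition 12.** *The cost in (12) is strongly convex. With $\lambda(A)=1300\,n^{5/4}\omega(A)$, the map $A\mapsto S_{\lambda(A)}(A)$ satisfies G1–G4 with Lipschitz constant at most $4000\,n^{11/4}$.*

**Proof.** By duality, $\eta$ is a maximum of quadratic forms, each bounded in modulus by $2\|Y\|^2$. Hence $\eta+2\|\cdot\|^2$ is convex, which proves the first claim. The function $\omega$ is invariant, vanishes on $\mathcal C$, and is $1$-Lipschitz because it is a minimum of $1$-Lipschitz functions of $A$.

Let $Y$ be any tuple and $B=S_t(Y)$, with $t>0$. Let $P$ be the orthogonal projector onto $\ker\operatorname{ad}_B$. This kernel is an algebra closed under adjoints, so $P$ preserves symmetry and commutes with left and right multiplication by elements of the kernel. Thus $[PB_i,PB_j]=P[B_i,PB_j]=0$, and $PB\in\mathcal C$. By Theorem 6 and Lemma 3,
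$$\operatorname{dist}(Y,\mathcal C)\le\|Y-PY\|+\|Y-B\|\le n\eta(Y)/t+3n^{3/2}t .$$
Optimising $t$ gives $\operatorname{dist}(Y,\mathcal C)\le4n^{5/4}\eta(Y)^{1/2}$. Applied to the minimiser of (12), this yields $\operatorname{dist}(A,\mathcal C)\le9n^{5/4}\omega(A)$. Therefore $\lambda(A)\ge144\operatorname{dist}(A,\mathcal C)$, and Theorem 8 and Lemma 3 complete the proof. □

As an example, take $a,b>0$ and
$$A_1=a\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2=b\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The two eigenbases differ by a rotation of $\pi/4$, the configuration at which the Karcher mean of [3] ceases to be unique. The least-squares fit jumps from $(A_1,0)$ to $(0,A_2)$ as $b$ passes $a$.

Here $\Psi(A)=2(a+b+\sqrt{a^2+b^2})$, and by symmetry $\Pi_\lambda(A)$ has the same form as $A$. Its coefficients are found by reducing each of $a,b$ by $\lambda$ and then reducing the length of the resulting vector by $\lambda$, stopping at zero in each step. The result commutes whenever $\min(a,b)\le\lambda$. It changes eigenbasis continuously, by passing through a multiple eigenvalue.

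The best Lipschitz constant under G1–G4 alone is not determined here. It does grow with $n$, as the following symmetry argument shows. Let $v_0,\dots,v_n$ be the projections of the standard basis of $\mathbb R^{n+1}$ onto the hyperplane orthogonal to $(1,\dots,1)$, and let $A_i=v_iv_i^T$ act on that hyperplane, so $p=n+1$.

By G2 and G3, the set of joint eigenvalues of $R(A)$ is invariant under permutations of the $n+1$ coordinates. It has at most $n$ points, so each point is a constant vector and all components of $R(A)$ coincide. Hence
$$\|R(A)-A\|^2\ge\sum_i\Bigl\|A_i-\frac I{n+1}\Bigr\|^2=\frac{n(n-1)}{n+1}\ge n-2 .$$
On the other hand, with $c=(1-\sqrt{n+1})/n$, the vectors $v_i+cv_0$ for $i\ge1$ are orthonormal. Their projectors, together with the zero matrix in place of $A_0$, give $\operatorname{dist}(A,\mathcal C)^2\le1+4nc^2\le5$. The best constant valid for all $p$ therefore lies between $\sqrt{(n-2)/5}-1$ and $410\,n^{3/2}$.

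The constants have not been optimised, and no numerical comparison is reported. Since (1) involves the nuclear norm of a $pn^2\times n^2$ matrix, a direct implementation is far more expensive than a Jacobi sweep.

## 5. Conclusion

Although a joint eigenbasis cannot depend continuously on the data, the fitted commuting matrices can be chosen in a globally Lipschitz and equivariant way. Penalising the nuclear norm of the commutator map achieves this by convex optimisation, with constants polynomial in the dimension and no assumption on the eigenvalues. Given a noise bound, the method is non-expansive, and its error has the optimal order among continuous methods which do not split multiple joint eigenvalues.
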